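# Minimax Estimation of the Eigenvalue Variance of Time-Varying Correlation Matrices and the Limits of Pairwise Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the eigenvalues of a time-varying correlation matrix is used to summarise dynamic functional connectivity. We determine how accurately this curve can be estimated from $n$ independent $p$-variate Gaussian observations with zero means, unit variances and random sampling times. For matrix curves with Hölder smoothness $\beta>1/2$ in a normalised Frobenius norm, we find the minimax rate, logarithms included, for every $p$ and every bound $\kappa\in[2,p]$ on the largest eigenvalue. When $\beta=2$, $\kappa$ is fixed and $p\ge n$, the rate is $n^{-4/5}(\log n)^{3/5}$ at a point and $n^{-4/5}\log n$ uniformly. Up to logarithms, this is the square of the rate for one correlation. In the same regime, the eigenvalue variance of an unprojected matrix of pairwise estimates has maximal risk bounded away from zero, whatever the pairwise method. If only the summary curve is smooth, the pointwise minimax rate is $\kappa n^{-\beta/(2\beta+1)}$ in every dimension.

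## 1 Introduction

A study of dynamic functional connectivity produces thousands of correlation curves, which must be summarised before they can be interpreted. Yang et al. (2026) estimate each curve by solving a cubic local likelihood equation, and obtain the rate $n^{-2/5}$ for one twice differentiable correlation. In their application they assemble 19,900 pairwise estimates, project onto the correlation matrices (Higham, 2002), and plot the variance of the eigenvalues against time. This quantity is proportional to the mean squared correlation, or linkage index (Durand and Le Roux, 2017). Its accuracy lies outside their theory. Two lines of earlier work bear on it.

**Functionals of a fixed matrix.** The squared Frobenius norm of a constant covariance matrix can be estimated well even when the matrix cannot (Bai and Saranadasa, 1996; Chen et al., 2010). Cai and Ma (2013) solve the associated testing problem. Fan et al. (2015) obtain minimax rates for sparse correlation matrices, and Koltchinskii (2024) treats general trace functionals. These results concern identically distributed vectors, so no smoothing bias arises.

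**Smoothing of time-varying matrices.** Chen and Leng (2016) and Zhang and Li (2022) estimate a large varying covariance matrix under sparsity. Liu et al. (2025) derive limit theorems for spectral statistics of a spot volatility estimator. To our knowledge, the minimax rate for the eigenvalue variance curve has not been determined.

These works leave three questions open. First, localising a static unbiased estimator to a window of width $h$ gives an error bound containing $h^2+(nh)^{-1}$, hence at best $n^{-2/3}$, and it is unclear whether this is optimal. Second, the cost of working pair by pair is unknown. Third, it is unclear whether the individual correlations need to be smooth.

We answer these questions in the $p$-variate version of the Gaussian model of Yang et al. (2026). For twice differentiable matrix curves with bounded eigenvalues and $p\ge n$, the exponent can be raised to $4/5$ and no further, and we identify the exact logarithmic factors. With bounded eigenvalues, every unprojected pairwise plug-in estimator loses the optimal rate once $p\gg n^{1/3}$. If only the summary curve is smooth, the usual exponent $2/5$ is attainable and optimal.

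Several tools are borrowed. The estimator uses the hyperbolic cross of Smolyak (1963). Related truncations of U-statistics appear in Robins et al. (2008), and Cai and Yuan (2010) exploit the tensor-product smoothness of covariance functions. The lower bounds use fuzzy hypotheses (Tsybakov, 2009), repeated coordinates as in Fan et al. (2015), and a noise variance that offsets the signal as in Ingster et al. (2010). The main new construction is a pair of random correlation curves that differ only in whether the same spatial pattern recurs at two mirrored time scales.

Section 2 defines the estimator and states the results. Section 3 discusses their scope, and the Appendix contains the proofs.

## 2 Methodology

Let $(U_i,\mathbf x_i)$, $i=1,\dots,n$, be observations with $U_i\in[-1,1]$ and $\mathbf x_i\mid U_i=u\sim N_p(0,R(u))$, where $R(u)=(\rho_{ab}(u))$ is a correlation matrix. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms. The eigenvalues of $R(u)$ have mean one and variance
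$$
\Lambda(u)=\frac1p\|R(u)\|_F^2-1=\frac2p\sum_{a<b}\rho_{ab}(u)^2 .
$$
Let $\beta$ denote the smoothness of $R$, and let $\kappa$ bound its eigenvalues. Put
$$
d=p/\kappa,\qquad s=\lceil\beta\rceil-1,\qquad \nu=\frac{\beta}{2\beta+1}.
$$
We call $d$ the effective dimension. We set $t=1$ for estimation at a point $u_0$, and $t=\log n$ for estimation of the whole curve.

Split the data into two halves of size $\lfloor n/2\rfloor$. Within the first half, fit a polynomial of degree $s$ by least squares to the matrices $\mathbf x_i\mathbf x_i^\top$ with $|U_i-u_0|\le2^{-j}$. Its value at $u_0$ is
$$
S_j=\sum_i w_{ji}\,\mathbf x_i\mathbf x_i^\top,\qquad j\ge0 .
$$
The weight vector $w_j$ is set to zero if the fit is not unique, and $w_{-1}=0$. Define $S_j'$ and $w_j'$ likewise from the second half. For $\beta=2$, the entries of $S_j$ are the local linear cross-moments $B_n^{\mathrm{CL}}$ of Yang et al. (2026), with a uniform kernel.

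Let $\ell$ be the smallest odd integer with $2^{(2\beta+1)\ell}\ge n^2\log n/t$, and put
$$
J=\min\Big\{\ell,\Big\lfloor\frac{\log_2(nd/t)}{2\beta+1}\Big\rfloor\Big\},\qquad k(j)=\min\{J,\ell-j\}.
$$
Define
$$
T=\sum_{j=0}^J\big\langle S_j-S_{j-1},\,S'_{k(j)}\big\rangle
=\sum_{\substack{0\le j,k\le J\\ j+k\le\ell}}\big\langle S_j-S_{j-1},\,S'_k-S'_{k-1}\big\rangle. \tag{1}
$$
The estimator $\hat\Lambda(u_0)$ is $T/p-1$, clipped to $[0,\kappa-1]$. For the whole curve, we compute it on a grid of spacing $n^{-2}$ and interpolate linearly. Formula (1) pairs narrow windows with wide ones and omits products of two narrow windows, which carry much noise and little signal.

### 2.1 Assumptions

- **(A1) Sampling.** The observations are i.i.d. and follow the Gaussian model above.
- **(A2) Design Density.** The density of $U_i$ satisfies $0<f_{\min}\le f\le f_{\max}<\infty$ on $[-1,1]$.
- **(A3) Largest Eigenvalue.** $\|R(u)\|\le\kappa$ for all $u$, where $2\le\kappa\le p$.
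- **(A4) Smoothness.** For some $\beta>1/2$ and $L>0$, and all $u,v$,
$$\|R^{(s)}(u)-R^{(s)}(v)\|_F\le L\sqrt{p\kappa}\,|u-v|^{\beta-s}.$$

Let $\mathcal R$ be the class of correlation curves satisfying (A3) and (A4). Assumption (A3) gives $\|R(u)\|_F\le\sqrt{p\kappa}$, so (A4) measures the variation of $R$ on the scale of $R$ itself. When $\kappa=p$, (A3) always holds, and (A4) with $\beta=2$ follows from $|\rho_{ab}''|\le L$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\beta,L,f_{\min},f_{\max}$. All results hold for $n\ge n_0$, where $n_0$ depends on the same quantities. They are uniform in $p$, $\kappa$ and $u_0\in[-1,1]$, including the boundary.

### 2.2 Theory

Define
$$
\psi_n(t)=\Big(\frac{t}{nd}\Big)^{\nu}+\Big(\frac{t}{n^2}\Big)^{\nu}(\log n)^{1-\nu}.
$$

**Theorem 2.1. Upper Bound.** *Under (A1)–(A4), the estimators with $t=1$ and $t=\log n$ satisfy, respectively,*
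$$
\mathbb E|\hat\Lambda(u_0)-\Lambda(u_0)|\le C\kappa\psi_n(1),\qquad
\mathbb E\sup_u|\hat\Lambda(u)-\Lambda(u)|\le C\kappa\psi_n(\log n).
$$

The next theorem shows that neither term of $\psi_n$, and neither logarithm, can be improved.

**Theorem 2.2. Lower Bound.** *Under (A1) and (A2), every estimator $\tilde\Lambda$ satisfies*
$$
\sup_{R\in\mathcal R}\mathbb E|\tilde\Lambda(u_0)-\Lambda(u_0)|\ge c\kappa\psi_n(1),\qquad
\sup_{R\in\mathcal R}\mathbb E\sup_u|\tilde\Lambda(u)-\Lambda(u)|\ge c\kappa\psi_n(\log n).
$$

**Remark 1.** The lower bound allows the estimator to use $f$ and the unit variances. The curves in its proof have all correlations in $[-1/2,1/2]$, so it also holds under the separation from $\pm1$ assumed by Yang et al. (2026).

**Remark 2.** Pointwise Hölder rates with known smoothness usually contain no logarithm. Here, a pattern shared by the time scales $2^{-j}$ and $2^{-(\ell-j)}$ shifts $\Lambda(u_0)$ by an amount of order $\kappa2^{-\beta\ell}$, whatever $j$ is. The number of such pairs of scales is of order $\log n$. Their shifts add linearly, while the evidence for them adds in squares.

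**Corollary 2.1. Twice Differentiable Correlations.** *Under (A1) and (A2), with $\beta=2$, the pointwise minimax risk over $\mathcal R$ is of order*
$$
\kappa\big\{(nd)^{-2/5}+n^{-4/5}(\log n)^{3/5}\big\}.
$$
*In particular:*

1. *If $\kappa=p$, the minimax rate for the mean squared correlation $\Lambda(u_0)/(p-1)$ is $n^{-2/5}$.*
2. *If $\kappa$ is fixed and $p\ge n/(\log n)^{3/2}$, the minimax rate for $\Lambda$ is $n^{-4/5}(\log n)^{3/5}$ at a point and $n^{-4/5}\log n$ uniformly.*

*Proof.* Take $\nu=2/5$ in Theorems 2.1 and 2.2. ∎

We next examine estimation pair by pair. Call $\tilde\Lambda=(2/p)\sum_{a<b}\hat\rho_{ab}^2$ a *pairwise plug-in estimator* if each $\hat\rho_{ab}\in[-1,1]$ is a function of $(U_i,x_{ia},x_{ib})_{i\le n}$ alone. The function may differ between pairs. This covers the NW, CE, CL and LL estimators of Yang et al. (2026) with pair-specific data-driven bandwidths, before projection. It also covers pairwise thresholding and shrinkage.

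**Theorem 2.3. Cost of Pairwise Estimation.** *Under (A1) and (A2), every pairwise plug-in estimator satisfies*
$$
\sup_{R\in\mathcal R}\mathbb E|\tilde\Lambda-\Lambda(u_0)|\ge c\kappa\min\{1,(d/n)^{2\nu}\}.
$$

**Remark 3.** The ratio of this bound to $\kappa\psi_n(1)$ diverges whenever $d/n^{1/3}\to\infty$. For $d\ge n$, the bound has the order of the entire range of $\Lambda$. Thus increasing the effective dimension helps the optimal estimator but eventually defeats every pairwise plug-in estimator.

Finally, the connections may change rapidly while their overall strength changes slowly. Let $\mathcal R^\circ$ consist of all measurable correlation curves that satisfy (A3) and
$$|\Lambda^{(s)}(u)-\Lambda^{(s)}(v)|\le L\kappa|u-v|^{\beta-s}.$$

**Theorem 2.4. Smoothness of the Summary Alone.** *Under (A1) and (A2),*
$$
\inf_{\tilde\Lambda}\sup_{R\in\mathcal R^\circ}\mathbb E|\tilde\Lambda-\Lambda(u_0)|\asymp\kappa n^{-\nu}.
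$$
*The rate is attained by clipped local polynomial smoothing of $A_i=(|\mathbf x_i|_2^2-p)^2/(2p)-1$.*

**Remark 4.** The cubic estimator uses the known mean of $x_{i1}^2+x_{i2}^2$ to reduce its variance. In $p$ dimensions, the corresponding fact makes $A_i$ conditionally unbiased for $\Lambda(U_i)$. Theorem 2.4 also shows that the gain from dimension in Theorem 2.1 comes from the smoothness of the matrix.

## 3 Conclusion and Discussion

For the eigenvalue variance curve under (A1)–(A4) with $\beta=2$, the exponent $2/5$ cannot be improved when the eigenvalues are unrestricted. The relative error falls as the effective dimension grows, until $d$ reaches $n/(\log n)^{3/2}$. At that point the exponent has doubled, and no further gain is possible.

**Limitations.** First, as in the theory of Yang et al. (2026), we assume independent Gaussian data with known means and variances. Second, our estimator is tuned using $\beta$ and $\kappa$, and we have not studied it numerically. Third, Theorem 2.3 does not cover a subsequent projection onto the correlation matrices, and we do not claim that its bound is attained. Finally, Yang et al. (2026) report eigenvalue variances of about 26 or more with $p=200$. If these are accurate, then $d<8$ in their recording, and the available gain there is modest. The large gains concern many weakly correlated signals.

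**Future Directions.** Natural next problems are temporal dependence, unknown variance functions, higher spectral moments and the logarithmic factor under integrated loss.

## References

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Birgé, L. (2005). A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory* 51, 1611–1615.

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Cai, T. T. and M. Yuan (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Chen, S. X., L.-X. Zhang, and P.-S. Zhong (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association* 105, 810–819.

Chen, Z. and C. Leng (2016). Dynamic covariance models. *Journal of the American Statistical Association* 111, 1196–1207.

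Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Durand, J.-L. and B. Le Roux (2017). Linkage index of variables and its relationship with variance of eigenvalue in PCA and MCA. *Italian Journal of Applied Statistics* 29, 123–136.

Fan, J., P. Rigollet, and W. Wang (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics* 43, 2706–2737.

Higham, N. J. (2002). Computing the nearest correlation matrix—a problem from finance. *IMA Journal of Numerical Analysis* 22, 329–343.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4, 1476–1526.

Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

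Liu, Q., Y. Liu, Z. Liu, and W. Zhou (2025). Spectral analysis of high-dimensional spot volatility matrix with applications. arXiv:2511.02660.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, S., G. Green, J. Zhang, A. Gouws, and J. Li (2026). Nonparametric correlation estimator via solving cubic equations and its application to brain functional connectivity analysis. arXiv:2609.13848.

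Zhang, J. and J. Li (2022). Factorized estimation of high-dimensional nonparametric covariance models. *Scandinavian Journal of Statistics* 49, 542–567.

## Appendix: Proofs of Theoretical Results

Put $\eta=\ell2^{-\beta\ell}$. The definition of $\ell$ gives $\ell\asymp\log n$ and
$$
\eta\asymp\frac{\sqrt{t\ell2^\ell}}{n}\asymp\Big(\frac t{n^2}\Big)^\nu(\log n)^{1-\nu},\qquad n^2\le2^{(2\beta+1)\ell}\le Cn^2\log n. \tag{2}
$$
Since $\beta>1/2$, we also have $2^\ell\le n^{1-\varepsilon}$ for some $\varepsilon=\varepsilon(\beta)>0$.

For covariance matrices $\Sigma_0,\Sigma_1\succeq bI$ with difference $D$, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)$. Hence
$$
\mathrm{KL}\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le\|\Sigma_1-\Sigma_0\|_F^2/(2b^2). \tag{3}
$$

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. In the lower bounds, $\alpha\in(0,1/4]$ is a sufficiently small constant.

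### A.1 Preliminary Lemmas

**Lemma A.1. Local Polynomial Weights.** *Let $w$ be the weights of the fit of degree $s$ at $u_0$ from one half of the sample, with bandwidth $h\le1$. With probability at least $1-Ce^{-cnh}$, we have $|w|_\infty\le C/(nh)$, $|w|_1\le C$, and $\sum_iw_iP(U_i)=P(u_0)$ for every polynomial $P$ of degree at most $s$.*

*Proof.* Let $n'=\lfloor n/2\rfloor$, $y_i=(U_i-u_0)/h$ and $\mathbf z_i=(1,y_i,\dots,y_i^s)^\top1\{|y_i|\le1\}$. Put $\Omega=(n'h)^{-1}\sum_i\mathbf z_i\mathbf z_i^\top$. The range of $y_i$ contains $[0,1]$ or $[-1,0]$, so $cI\preceq\mathbb E\Omega\preceq CI$. Bernstein's inequality for each entry gives $(c/2)I\preceq\Omega\preceq2CI$ with the stated probability.

On this event, $w_i=(n'h)^{-1}e_1^\top\Omega^{-1}\mathbf z_i$, and at most $n'h\,\Omega_{11}$ weights are nonzero. This gives both bounds. Least squares reproduces polynomials of degree at most $s$. ∎

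**Lemma A.2. Moment Bounds.** *Let $\mathbf x_i\sim N_p(0,R_i)$ be independent, with $\operatorname{tr}R_i=p$ and $\|R_i\|\le\kappa$. Put $\xi_i=\mathbf x_i\mathbf x_i^\top-R_i$. For $r\ge2$, symmetric matrices $M_i$ and a real vector $v$,*
$$
\Big\|\sum_i\langle\xi_i,M_i\rangle\Big\|_{L^r}\le C\kappa\Big\{\Big(r\sum_i\|M_i\|_F^2\Big)^{1/2}+r\max_i\|M_i\|_F\Big\}, \tag{4}
$$
$$
\Big\|\,\big\|\textstyle\sum_iv_i\xi_i\big\|_F\Big\|_{L^r}\le Cp\,(1+r/d)\,|v|_2. \tag{5}
$$

*Proof.* The sum in (4) is a linear combination of independent centred $\chi_1^2$ variables. Its coefficients are the eigenvalues of the matrices $R_i^{1/2}M_iR_i^{1/2}$. Bernstein's inequality gives (4).

Let $F=\|\sum_iv_i\xi_i\|_F$. Then
$$\mathbb EF^2=\sum_iv_i^2(p^2+\operatorname{tr}R_i^2)\le2p^2|v|_2^2.$$
Write $\mathbf x_i=R_i^{1/2}g_i$ with $g_i$ standard normal. As a function of the $g_i$, $F$ satisfies $|\nabla F|_2^2\le4\kappa\sum_iv_i^2|\mathbf x_i|_2^2$.

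A locally Lipschitz function of a standard normal vector obeys $\|F-\mathbb EF\|_{L^r}\le C\sqrt r\,\||\nabla F|_2\|_{L^r}$ (Pisier, 1986). Applied first to $|\mathbf x_i|_2$, this gives $\||\mathbf x_i|_2\|_{L^r}^2\le C(p+\kappa r)$. Applied then to $F$, it gives
$$\|F-\mathbb EF\|_{L^r}\le C|v|_2\sqrt{r\kappa(p+\kappa r)},$$
and (5) follows. ∎

The next lemma reduces the lower bounds to matrices with bounded eigenvalues. Let $m=\lfloor\kappa/2\rfloor$ and $q=\lfloor p/(2m)\rfloor$. Then $\kappa/4\le m\le\kappa/2$, $p/2\le2mq\le p$ and $d/2\le q\le2d$. For a curve $\Gamma$ of $2q\times2q$ correlation matrices, define
$$
R_\Gamma=\tfrac12I_p+\tfrac12\big\{(\Gamma\otimes\mathbf 1_m\mathbf 1_m^\top)\oplus I_{p-2mq}\big\},\qquad V(u)=\|\Gamma(u)-I\|_F^2/q .
$$

**Lemma A.3. Embedding.** *Suppose that $\|\Gamma(u)\|\le2$ for all $u$. Then $R_\Gamma$ satisfies (A3), and its eigenvalue variance is $\Lambda_0+\omega V(u)$, where $\Lambda_0$ and $\omega\in[\kappa/64,\kappa/16]$ do not depend on $\Gamma$ or $u$. It satisfies (A4) if*
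$$
\|\Gamma^{(s)}(u)-\Gamma^{(s)}(v)\|_F\le L\sqrt q\,|u-v|^{\beta-s}. \tag{6}
$$
*A sample from $R_\Gamma$ can be generated from a sample from $\Gamma$ without knowing $\Gamma$.*

*Proof.* We have $\|R_\Gamma\|\le\frac12+m\le\kappa$. Counting entries gives $\Lambda_0=qm(m-1)/(2p)$ and $\omega=m^2q/(4p)$. The embedding multiplies Frobenius distances by $m/2$, and $m\sqrt q/2=\sqrt{p\omega}\le\sqrt{p\kappa}$.

To generate the sample, repeat each coordinate $m$ times and append $p-2mq$ independent standard normals. Then add an independent $N(0,I_p)$ vector and divide by $\sqrt2$. ∎

**Lemma A.4. Reduction to Testing.** *Fix a class $\mathcal C$, points $z_1,\dots,z_N$, and numbers $V_0$ and $\theta>0$. For $\mu=0,\dots,N$, let $\pi_\mu$ be a prior on $\Gamma$, and let $P_\mu$ be the resulting mixture law of the sample from $\Gamma$. Suppose that, for every $\mu$:*

*(a) with $\pi_\mu$-probability at least $0.98$, $R_\Gamma\in\mathcal C$ and $\max_\tau|V(z_\tau)-V_0-\theta1\{\tau=\mu\}|\le\theta/4$;*

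*(b) there are laws $Q_\mu$ with $\mathrm{TV}(P_\mu,Q_\mu)\le0.02$ and $\mathrm{KL}(Q_\mu,Q_0)\le0.85\log(N+1)$.*

*Then every estimator satisfies $\sup_{\mathcal C}\mathbb E\max_\tau|\tilde\Lambda(z_\tau)-\Lambda(z_\tau)|\ge\omega\theta/40$.*

*Proof.* By Lemma A.3, $\tilde V=(\tilde\Lambda-\Lambda_0)/\omega$ is a randomised estimator based on the sample from $\Gamma$. The events
$$E_\mu=\big\{\max_\tau|\tilde V(z_\tau)-V_0-\theta1\{\tau=\mu\}|<\theta/2\big\}$$
are disjoint. For disjoint events and $N\ge1$, Birgé's inequality (Birgé, 2005; Massart, 2007, Corollary 2.18) gives
$$
\min_\mu Q_\mu(E_\mu)\le\max\Big\{0.85,\ \frac{\max_\mu\mathrm{KL}(Q_\mu,Q_0)}{\log(N+1)}\Big\}.
$$
Thus $P_\mu(E_\mu)\le0.87$ for some $\mu$. For this $\mu$, with probability at least $0.1$, the event in (a) holds and $E_\mu$ fails. The error of $\tilde V$ is then at least $\theta/4$. ∎

For a $q\times q$ matrix $B$, we write $\Gamma[B]=\begin{pmatrix}I&B^\top\\B&I\end{pmatrix}$. Its eigenvalues lie within $\|B\|$ of one.

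### A.2 Proofs

#### The proof of Theorem 2.1

Condition on design points for which Lemma A.1 holds in both halves at all bandwidths $2^{-j}$, $0\le j\le J$. Put $\delta_j=w_j-w_{j-1}$ and $r=2t$. Each of $w_j,w_j',\delta_j$ has $|\cdot|_1\le C$ and $|\cdot|_\infty\le C2^j/n$, and hence $|\cdot|_2^2\le C2^j/n$.

**Step 1: Bias.** Write $\bar S_j=\mathbb ES_j$, $\bar S_j'=\mathbb ES_j'$ and $R_0=R(u_0)$. Taylor's formula and polynomial reproduction bound each of
$$\|\bar S_j-R_0\|_F,\qquad\|\bar S_j'-R_0\|_F,\qquad\|\bar S_j-\bar S_{j-1}\|_F$$
by $C\sqrt{p\kappa}\,2^{-\beta j}$. For the last quantity at $j=0$, we also use $\|R_0\|_F\le\sqrt{p\kappa}$. Telescoping gives
$$
\mathbb ET-\|R_0\|_F^2=\sum_{j=0}^J\langle\bar S_j-\bar S_{j-1},\bar S'_{k(j)}-R_0\rangle+\langle\bar S_J-R_0,R_0\rangle .
$$
Since $2^{-\beta k(j)}\le2^{-\beta J}+2^{-\beta(\ell-j)}$, the absolute value is at most $Cp\kappa(2^{-\beta J}+\eta)\le Cp\kappa\psi_n(t)$.

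**Step 2: Linear terms.** Let $\xi_i$ and $\xi'_{i'}$ be the centred outer products in the two halves. Then $T-\mathbb ET=T_1+T_1'+T_2$, where
$$
T_1=\sum_i\Big\langle\xi_i,\sum_j\delta_{ji}\bar S'_{k(j)}\Big\rangle,\qquad
T_2=\sum_{i,i'}W_{ii'}\langle\xi_i,\xi'_{i'}\rangle,\qquad W=\sum_j\delta_j\,(w'_{k(j)})^\top .
$$
By the symmetric form in (1), $T_1'$ is $T_1$ with the halves exchanged.

The matrix paired with $\xi_i$ in $T_1$ has Frobenius norm at most $C\sqrt{p\kappa}\sum_j|\delta_{ji}|$. Using (4), summing geometric series and noting that $t2^J\le n$, we obtain
$$
\|T_1\|_{L^r}+\|T_1'\|_{L^r}\le C\kappa\sqrt{p\kappa}\Big(\sqrt{\frac{t2^J}n}+\frac{t2^J}n\Big)\le Cp\kappa\sqrt{\frac{t2^J}{nd}}\le Cp\kappa\Big(\frac t{nd}\Big)^\nu .
$$

**Step 3: Degenerate term.** For $j\le j'$, Hölder's inequality gives
$$|\delta_j^\top\delta_{j'}|\le C2^j/n,\qquad|(w'_{k(j)})^\top w'_{k(j')}|\le C2^{\ell-j'}/n.$$
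Writing $W_i$ for the rows of $W$, we therefore have
$$
\|W\|_F^2\le\frac C{n^2}\sum_{j,j'\le J}2^{\ell-|j-j'|}\le\frac{C\ell2^\ell}{n^2},\qquad
\max_i|W_i|_2\le C\sum_{j\le\ell}\frac{2^j}n\sqrt{\frac{2^{\ell-j}}n}\le Cn^{-\varepsilon/2}\,\frac{2^{\ell/2}}n .
$$
Apply (4) conditionally on the second half, with $M_i=\sum_{i'}W_{ii'}\xi'_{i'}$. Minkowski's inequality and (5) then yield
$$
\|T_2\|_{L^r}\le Cp\kappa(1+t/d)\Big\{\sqrt r\,\|W\|_F+r\Big(\sum_i|W_i|_2^r\Big)^{1/r}\Big\}.
$$
The last term in braces is $2\|W\|_F$ if $r=2$. It is at most $Cr\max_i|W_i|_2$ if $r=2\log n$. In both cases, (2) bounds the expression in braces by $C\eta$. Since $d\ge1$ and $t\eta\le Cn^{-\nu}$, we have $(t/d)\eta\le C(nd)^{-\nu}$. Thus $\|T_2\|_{L^r}\le Cp\kappa\psi_n(t)$.

**Step 4: Combining terms.** Since $\Lambda\in[0,\kappa-1]$, clipping cannot increase the error. The conditional $L^r$ error of $\hat\Lambda(u_0)$ is therefore at most $C\kappa\psi_n(t)$. The excluded designs have probability at most $Cn^2\ell e^{-cn^\varepsilon}$, even after a union bound over the grid. On those designs the error is at most $\kappa$. This proves the pointwise bound.

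For $r=2\log n$, taking the maximum over the grid costs a factor $(2n^2+1)^{1/r}\le C$. It remains to control interpolation. We have
$$\|R(u)-R(v)\|_F\le C\sqrt{p\kappa}\,|u-v|^{1/2}.$$
For $s=0$ this follows from (A4). For $s\ge1$ it holds because the first derivative of a function on $[-1,1]$ is bounded by a constant times the sum of its supremum norm and its Hölder constant. Hence $|\Lambda(u)-\Lambda(v)|\le C\kappa|u-v|^{1/2}$, and interpolation adds at most $C\kappa/n\le C\kappa\eta$. ∎

#### The proof of Theorem 2.2

If $t=1$, take $N=1$ and $z_1=u_0$. If $t=\log n$, take
$$
N=\lfloor n^\gamma\rfloor,\qquad z_\tau=\tau/N,\qquad \gamma=\frac{\min(1,2\beta-1)}{6(2\beta+1)}\le\frac1{12}.
$$
In both cases $\log(N+1)\asymp t$. We apply Lemma A.4 with $\mathcal C=\mathcal R$, once for each term of $\psi_n(t)$.

**Step 1: The first term.** Let $h=(t/(nd))^{1/(2\beta+1)}$, which is smaller than $1/(2N)$. Take point priors at $\Gamma[\rho_\mu I]$, where
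$$
\rho_0=\tfrac12,\qquad\rho_\mu(u)=\tfrac12+\alpha h^\beta\phi((u-z_\mu)/h),\quad\mu\ge1.
$$
These curves satisfy (6) for small $\alpha$, and their eigenvalues lie in $[1/4,7/4]$. By (3),
$$\mathrm{KL}(P_\mu,P_0)\le C\alpha^2nqh^{2\beta+1}\le C\alpha^2t.$$
Since $V=2\rho_\mu^2$, Lemma A.4 applies with $Q_\mu=P_\mu$ and $\theta\ge2\alpha h^\beta$. It gives the bound $c\kappa(t/(nd))^\nu$.

If $q<\sqrt n$, this is already at least $c\kappa\eta$. We may therefore assume that $q\ge\sqrt n$.

**Step 2: Priors with mirrored scales.** Let $\mathcal J$ be the set of integers in $[\ell/3,2\ell/3]$. The map $j\mapsto\ell-j$ preserves $\mathcal J$ and has no fixed point, because $\ell$ is odd. Put $\phi_{\tau j}(u)=\phi(2^j(u-z_\tau))$ and
$$
B(u)=\alpha\sum_{\tau=1}^N\sum_{j\in\mathcal J}2^{-\beta j}\phi_{\tau j}(u)\,G_{\tau j}.
$$
Each $G_{\tau j}$ is a $q\times q$ matrix with independent $N(0,1/q)$ entries. Under $\pi_0$, all these matrices are independent. Under $\pi_\mu$, $\mu\ge1$, they are independent except for the ties
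$$
G_{\mu j}=G_{\mu,\ell-j},\qquad j\in\mathcal J .
$$
The curve $B$ vanishes outside the windows $|u-z_\tau|\le2^{-\ell/3}$, which are disjoint by (2).

Let $\mathcal G$ be the event that all $\|G_{\tau j}\|\le3$. Each such bound fails with probability at most $e^{-q/2}$ (Davidson and Szarek, 2001, Theorem II.13), so $\pi_\mu(\mathcal G)\to1$. On $\mathcal G$,
$$\|B(u)\|\le C2^{-\beta\ell/3}\le1/2.$$
Set $\Gamma=I$ outside $\mathcal G$. On $\mathcal G$, set
$$
\Gamma=\begin{pmatrix}I&B^\top\\B&I+H\end{pmatrix},\qquad H=BB^\top-\operatorname{diag}(BB^\top).
$$
This is the covariance matrix of $(Y,Z)$ in the model
$$
Z_a=B_a^\top Y+(1-|B_a|_2^2)^{1/2}e_a,\qquad a=1,\dots,q, \tag{7}
$$
where $B_a^\top$ is row $a$ of $B$, and $Y,e$ are independent $N(0,I_q)$ vectors. Thus $\Gamma$ is a correlation matrix, and $\|\Gamma\|\le1+\|B\|+\|B\|^2\le2$.

**Step 3: Smoothness.** Work on $\mathcal G$ and within the window around $z_\tau$. The derivatives of $\phi_{\tau j}$ vanish unless $2^{-j-1}<|u-z_\tau|<2^{-j}$, so at most one $j$ contributes to a derivative of $B$ at any $u$. Hence
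$$\|B^{(k)}(u)\|\le C\alpha|u-z_\tau|^{\beta-k},\qquad1\le k\le s+1.$$
Apply Leibniz's rule to $BB^\top$, using $\|B\|\le1/2$ and $|u-z_\tau|\le1$. Deleting a diagonal cannot increase the Frobenius norm, so
$$
\|\Gamma^{(s+1)}(u)\|_F\le C\alpha\sqrt q\,|u-z_\tau|^{\beta-s-1}.
$$
Since $0<\beta-s\le1$, integration gives (6) within the window, with $C\alpha$ in place of $L$. The curve $\Gamma-I$ and its derivatives vanish outside the windows and at their endpoints. Passing between windows therefore at most doubles the constant. Thus $R_\Gamma\in\mathcal R$ for small $\alpha$.

**Step 4: Separation.** Under $\pi_\mu$, the entries of $B$ are independent Gaussian processes with covariance $K_\mu(u,v)/q$. Here
$$
K_0(u,v)=\alpha^2\sum_{\tau,j}2^{-2\beta j}\phi_{\tau j}(u)\phi_{\tau j}(v),
$$
and, for $\mu\ge1$,
$$
\Delta_\mu(u,v):=K_\mu(u,v)-K_0(u,v)=\alpha^22^{-\beta\ell}\sum_{j\in\mathcal J}\phi_{\mu j}(u)\phi_{\mu,\ell-j}(v).
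$$
Put $v_\mu(u)=K_\mu(u,u)$, which is at most $C2^{-2\beta\ell/3}$. Then
$$
2v_\mu(z_\tau)=V_0+\theta1\{\tau=\mu\},\qquad V_0=2v_0(z_1),\qquad\theta=2\alpha^2|\mathcal J|2^{-\beta\ell}\asymp\alpha^2\eta .
$$
On $\mathcal G$, we have $V=2\|B\|_F^2/q+\|H\|_F^2/q$. The second term is at most $\|B\|^4\le C2^{-4\beta\ell/3}=o(\theta)$.

Under the untruncated prior, $2\|B(z_\tau)\|_F^2/q$ is distributed as $2v_\mu(z_\tau)\chi^2_{q^2}/q^2$. By Chebyshev's inequality, the probability that it differs from its mean by more than $\theta/8$ for some $\tau$ is at most
$$
\frac{CN2^{-4\beta\ell/3}}{q^2\theta^2}\le\frac{CN2^{2\beta\ell/3}}{\alpha^4n}\le C\alpha^{-4}n^{-1/4}(\log n)^{1/3}\to0 .
$$
This proves condition (a) of Lemma A.4.

**Step 5: Replacement by a conditionally Gaussian law.** The windows have total length at most $2N2^{-\ell/3}$. By (2) and the choice of $\gamma$,
$$
n\,\mathbb E\,v_\mu(U_1)^2\le CnN2^{-(4\beta+1)\ell/3}\le CNn^{-(2\beta-1)/\{3(2\beta+1)\}}\to0. \tag{8}
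$$
Let $Q_\mu$ be the mixture law obtained from (7) by using the untruncated prior for $B$ and replacing each noise variance $1-|B_a(U_i)|_2^2$ by $1-v_\mu(U_i)$.

On $\mathcal G$, both variances lie in $[1/2,1]$. Given $B$, (3) bounds the divergence between the two sample laws by
$$2n\,\mathbb E_U\sum_a\big\{|B_a(U)|_2^2-v_\mu(U)\big\}^2.$$
Since $|B_a(u)|_2^2\sim v_\mu(u)\chi_q^2/q$, this expression has prior mean $4n\,\mathbb Ev_\mu(U_1)^2$. Convexity of total variation, Pinsker's inequality and (8) now give
$$
\mathrm{TV}(P_\mu,Q_\mu)\le\pi_\mu(\mathcal G^c)+\{2n\,\mathbb Ev_\mu(U_1)^2\}^{1/2}\to0 .
$$

**Step 6: Divergence between the mixtures.** The law of $(U_i,Y_i)_{i\le n}$ does not depend on $\mu$. Given these variables, the $q$ vectors $(Z_{1a},\dots,Z_{na})$ are independent $N(0,\Sigma_\mu)$ under $Q_\mu$, with
$$
(\Sigma_\mu)_{ii'}=K_\mu(U_i,U_{i'})\frac{Y_i^\top Y_{i'}}q+\{1-v_\mu(U_i)\}1\{i=i'\}.
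$$
The first part is a covariance matrix, so $\Sigma_\mu\succeq I/2$. Moreover,
$$
(\Sigma_\mu-\Sigma_0)_{ii'}=\Delta_\mu(U_i,U_{i'})\big(Y_i^\top Y_{i'}/q-1\{i=i'\}\big).
$$
The last factor has second moment $1/q$ off the diagonal and $2/q$ on it. By (3),
$$
\mathrm{KL}(Q_\mu,Q_0)\le2q\,\mathbb E\|\Sigma_\mu-\Sigma_0\|_F^2\le2n^2\,\mathbb E\Delta_\mu(U_1,U_2)^2+4n\,\mathbb E\Delta_\mu(U_1,U_1)^2 .
$$
The last term tends to zero by (8), because $0\le\Delta_\mu(u,u)\le v_\mu(u)$. For the other term, $\mathbb E\,\phi_{\mu j}(U)\phi_{\mu j'}(U)\le C2^{-\max(j,j')}$ gives
$$
n^2\,\mathbb E\Delta_\mu(U_1,U_2)^2\le C\alpha^4n^22^{-2\beta\ell}\sum_{j,j'\in\mathcal J}2^{-\ell-|j-j'|}\le C\alpha^4n^2\ell\,2^{-(2\beta+1)\ell}\le C\alpha^4t .
$$
Condition (b) therefore holds for small $\alpha$, and Lemma A.4 yields the bound $c\kappa\eta$. Together with Step 1 and (2), this proves the theorem. ∎

#### The proof of Theorem 2.3

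**Step 1: Three nearby curves.** Let $q'$ be the largest power of two not exceeding $q$, so that $q'\ge q/2\ge d/4$. Let $O$ be a $q'\times q'$ Hadamard matrix divided by $\sqrt{q'}$ and padded with zeros to size $q\times q$. Put $h=\min\{1,(d/n)^{1/(2\beta+1)}\}$. For $\zeta\in\{0,\frac12,1\}$, embed the curve
$$
\Gamma\big[\zeta\alpha h^\beta\phi((u-u_0)/h)\,O\big]
$$
by Lemma A.3. For small $\alpha$, the resulting curves belong to $\mathcal R$.

Exactly $(mq')^2$ pairs, which we call active, have correlation $\pm\zeta\varrho\,\phi((u-u_0)/h)$, where $\varrho=\alpha h^\beta/(2\sqrt{q'})$. The laws of the other pairs do not depend on $\zeta$. We have $nh\varrho^2\le1$ and
$$
\Lambda(u_0)=\Lambda_0+\zeta^2\theta,\qquad\theta=2(mq')^2\varrho^2/p\ge\alpha^2\omega h^{2\beta}.
$$

**Step 2: Consequences of a small risk.** Let $\mathcal E$ be the maximal risk, and put
$$e_\zeta=\frac2p\sum_{\text{active}}\mathbb E_\zeta\hat\rho_{ab}^2.$$
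Under $R\equiv I$, the target is zero and each active pair has the same law as under $\zeta=0$. All terms of $\tilde\Lambda$ are nonnegative, so $e_0\le\mathcal E$. Comparing the means of $\tilde\Lambda$ under $\zeta$ and under $0$ gives $|e_\zeta-e_0-\zeta^2\theta|\le2\mathcal E$. Thus
$$
e_0\le\mathcal E,\qquad e_{1/2}\ge\theta/4-2\mathcal E,\qquad e_1\le\theta+3\mathcal E. \tag{9}
$$

**Step 3: Approximate log-convexity.** Let $g_\zeta$ be the joint density of the data of one active pair. For $|\rho|\le1/2$, the second derivative in $\rho$ of the bivariate normal log-density is bounded in absolute value by $C(1+x_a^2+x_b^2)$. Therefore
$$
g_{1/2}\le e^{C\Xi}\sqrt{g_0g_1},\qquad\Xi=\varrho^2\sum_i1\{|U_i-u_0|\le h\}(1+x_{ia}^2+x_{ib}^2).
$$
Under $\zeta=1/2$, $\Xi$ has mean at most $Cnh\varrho^2\le C$ and variance at most $Cnh\varrho^4\le C\varrho^2$. Chebyshev's inequality supplies a constant $C'$ with $\mathbb P_{1/2}(\Xi>C')\le\varrho^2/8$. Splitting on this event, and using $\hat\rho_{ab}^2\le1$ and the Cauchy–Schwarz inequality, we get
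$$
\mathbb E_{1/2}\hat\rho_{ab}^2\le C\big(\mathbb E_0\hat\rho_{ab}^2\;\mathbb E_1\hat\rho_{ab}^2\big)^{1/2}+\varrho^2/8 .
$$
Summing over active pairs and applying Cauchy–Schwarz again gives $e_{1/2}\le C\sqrt{e_0e_1}+\theta/8$. By (9),
$$
\theta/8-2\mathcal E\le C\sqrt{\mathcal E(\theta+3\mathcal E)} .
$$
This forces $\mathcal E\ge c\theta\ge c\kappa h^{2\beta}$. ∎

#### The proof of Theorem 2.4

Let $h=n^{-1/(2\beta+1)}$.

**Step 1: Upper bound.** Given $U_i=u$, the variable $|\mathbf x_i|_2^2-p$ has mean zero and variance $2\operatorname{tr}R(u)^2$. Its fourth moment is
$$12\{\operatorname{tr}R(u)^2\}^2+48\operatorname{tr}R(u)^4\le60p^2\kappa^2.$$
Thus $A_i$ has conditional mean $\Lambda(u)$ and conditional variance at most $15\kappa^2$. On the event of Lemma A.1, $\sum_iw_iA_i$ has bias at most $C\kappa h^\beta$ and variance at most $C\kappa^2/(nh)$. After clipping to $[0,\kappa-1]$, the complementary event contributes at most $C\kappa e^{-cnh}$. The risk is therefore at most $C\kappa n^{-\nu}$.

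**Step 2: A rapidly changing prior.** Let $\pi_0$ be the point mass at $\Gamma\equiv I$, and put $b(u)=\alpha h^\beta\phi((u-u_0)/h)$. To define $\pi_1$, divide $[-1,1]$ into $n^3$ equal cells. On each cell set $\Gamma(u)=\Gamma[\sqrt{b(u)}\,O]$, where $O$ is a Haar-distributed $q\times q$ orthogonal matrix drawn independently for that cell.

Then $V=2b$ exactly, so $R_\Gamma\in\mathcal R^\circ$ for small $\alpha$. The probability that some cell contains two design points is at most $C/n$. Hence $P_1$ is within $C/n$ in total variation of the product law $Q_1$ in which each observation receives its own $O$. Take $Q_0=P_0$.

**Step 3: Divergence.** For symmetric $D,D'$ of operator norm less than one, Gaussian integration shows that the product of the likelihood ratios of $N(0,I+D)$ and $N(0,I+D')$ has mean $\det(I-DD')^{-1/2}$ under $N(0,I)$. For one observation at $u$, with $O'$ an independent copy of $O$, this gives
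$$
1+\chi^2=\mathbb E\det\{I-b(u)O^\top O'\}^{-1}=\frac1{1-b(u)^2}.
$$
The last equality is Molien's formula: the coefficient of $b^k$ in the Haar average of $\det(I-bO)^{-1}$ is the dimension of the space of invariant homogeneous polynomials of degree $k$. The invariants of the orthogonal group are the polynomials in $|y|_2^2$, so this dimension is one for even $k$ and zero for odd $k$.

Since $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
$$\mathrm{KL}(Q_1,Q_0)\le2n\,\mathbb Eb(U_1)^2\le C\alpha^2.$$
Lemma A.4 with $\mathcal C=\mathcal R^\circ$, $N=1$, $z_1=u_0$, $V_0=0$ and $\theta=2\alpha h^\beta$ completes the proof. ∎
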